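\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=2.3cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\dd}{\,{\rm d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title[Unsignalized intersections with several priority ranks]{Exact capacities and delays for unsignalized intersections with tree-like priority hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
At an unsignalized intersection, many drivers give way to streams that must themselves give way to others. The capacity of such a stream is usually estimated by a product of impedance factors, which is regarded as a heuristic. We solve a gap acceptance model with any number of priority ranks. Arrivals are batch Poisson, priority is transitive, and the critical gaps are bounded and satisfy a limited gap reusability condition. Drivers may be heterogeneous, inconsistent and impatient, where only gaps above a fixed threshold count as attempts.

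For every stream whose superior streams form a tree-like hierarchy, we find the exact capacity and a recursion for the transforms of the delay and the queue length. The capacity is a product with one factor per superior stream. It equals the classical impedance formula if vehicles block lower ranks throughout their merging time, and it contains explicit correction factors if they clear earlier. For consistent drivers the product remains a lower bound when parallel queues share Poisson major streams. Finally, the usual M/M/1 estimate of the mean delay can be too small by an arbitrarily large factor from rank three onwards.
\end{abstract}

\maketitle

\section{Introduction}

Gap acceptance models are the main analytical tool for priority-controlled intersections. Their mathematical theory deals mostly with one major and one minor stream, whereas an ordinary crossroads has four priority ranks. In right-hand traffic these are the through traffic on the major road, the left turns from the major road, the through traffic on the minor road, and the left turns from the minor road. A driver of rank three or four needs a sufficiently large gap, and he also needs all queues of higher priority to be empty. These queues depend on each other and on the gaps that he is observing.

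In practice the difficulty is handled by an impedance formula that goes back to Harders \cite{Harders}. If stream $k$ gives way to the streams in the set $H(k)$, its capacity is estimated recursively by
\begin{equation}\label{eq:harders}
C_k=c_k\prod_{j\in H(k)}\Big(1-\frac{v_j}{C_j}\Big)^+ .
\end{equation}
Here $v_j$ is the flow of stream $j$. The \emph{potential capacity} $c_k$ is what the capacity would be if all conflicting traffic formed one Poisson stream that never queues. The factors are read as probabilities of an empty queue, so multiplying them seems to ignore the dependence between the queues. For this reason the Highway Capacity Manual \cite{HCM} adjusts the product for rank four, and Wu \cite{Wu98} proposed another adjustment. In this paper we determine, within a general gap acceptance model, when \eqref{eq:harders} is correct, what replaces it when vehicles clear early, and what the delays are.

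The two-stream problem is well understood. Tanner \cite{Tanner} found the capacity and the mean delay for constant critical gaps. Catchpole and Plank \cite{CP} and Heidemann and Wegmann \cite{HW} treated random critical gaps. Our starting point is the work of Abhishek, Boon and Mandjes \cite{ABM}, who combine driver profiles, impatience and batch arrivals with a merging time that is shorter than the critical gap. Their analysis rests on a \emph{limited gap reusability} assumption. We observe that this assumption, when imposed between streams as well as within them, produces a regenerative structure that passes from each rank to the next.

Less is known about more than two ranks. The closest work that we know of is by Wegmann \cite{Weg}, who extends Tanner's model and develops capacity formulas for streams subordinate to two or more others. Only its abstract was available to us, and special cases of our capacity formula may be contained in it. The abstract announces no results on delays or on heterogeneous drivers. The later survey of Troutbeck and Brilon \cite{TB} reports that no rigorous solution is known for the capacity of rank three, and presents impedance factors as an approximation. The procedures of Wu \cite{Wu01} and of Brilon and Wu \cite{BW} cover all ranks, but they are not derived from the joint dynamics of the queues.

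Our results hold in the model of Section \ref{sec:model}. It has batch Poisson arrivals, transitive priorities, bounded critical gaps and limited gap reusability, and impatience is counted over gaps above a threshold. A hierarchy is called \emph{tree-like} if no two parallel streams in it give way to a common stream. The contributions are as follows.
\begin{itemize}
\item If $H(k)$ is tree-like, the capacity of stream $k$ is exactly a product (Theorem \ref{thm:main}). When vehicles block lower ranks until they finish merging, this product is \eqref{eq:harders}, for any number of ranks. The dependence between the queues therefore requires no adjustment. When vehicles clear earlier, each factor is multiplied by an explicit ratio of Laplace transforms.
\item For the same hierarchies we obtain the delay and queue-length distributions of every stable stream, in terms of their transforms (Theorems \ref{thm:delay} and \ref{thm:main}). In the basic case of a linear hierarchy with constant parameters, the mean delays satisfy an elementary recursion (Corollary \ref{cor:chain}).
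\item For consistent drivers, the product is a lower bound if parallel streams share only Poisson major streams (Theorem \ref{thm:bound}). This bound can be strict.
\end{itemize}
We use several classical ideas: the division of time into gaps and blocks \cite{Tanner,HW}, the completion times and nested busy periods of priority queues \cite{Gaver}, and Tak\'acs's equation for the workload \cite{Takacs}.

Section \ref{sec:model} describes the model. Section \ref{sec:queue} expresses the performance of a stream in a single function of its superior streams, and Section \ref{sec:capacity} computes that function. Section \ref{sec:num} contains examples, and Section \ref{sec:disc} discusses what remains open.

\section{Model description}\label{sec:model}

There are finitely many streams, each with its own first-come first-served queue. Stream $k$ gives way to the streams in a set $H(k)$ that does not contain $k$. Priority is transitive: $j\in H(k)$ implies $H(j)\subset H(k)$. We write $H[k]=H(k)\cup\{k\}$. The \emph{rank} of $k$ is one if $H(k)=\emptyset$, and otherwise one more than the largest rank in $H(k)$.

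A set $S$ of streams is \emph{closed} if $H(j)\subset S$ for all $j\in S$. Both $H(k)$ and $H[k]$ are closed. Two distinct streams are \emph{parallel} if neither gives way to the other. A closed set is \emph{tree-like} if $H(i)\cap H(j)=\emptyset$ for all parallel streams $i,j$ in it. In particular, every linear hierarchy is tree-like.

The intersection is empty up to time $0$. After that, platoons of stream $k$ arrive according to a Poisson process of rate $\lambda_k>0$. Their sizes are i.i.d.\ copies of $B_k\geq1$, with finite mean and probability generating function (PGF) $B_k(z)$. We put
\[
v_k=\lambda_k\E[B_k],\qquad \lambda_S=\sum_{j\in S}\lambda_j,\qquad q_k=\lambda_{H(k)}.
\]
Each vehicle has a \emph{profile} $(\delta,\Delta,T_1,T_2,\dots)$ with $0\le\delta\le\Delta\le T_i$. Its critical gap at the $i$-th attempt is $T_i$. If it starts merging at time $y$, then it leaves its own queue at $y+\Delta$, and it \emph{blocks} the streams that give way to it from its arrival until just before $y+\delta$. We call $\Delta$ the merging time and $\delta$ the clearing time.

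Profiles are i.i.d.\ within each stream and bounded by a constant. Their joint law is otherwise arbitrary, so that vehicle types, resampling and impatience can be combined. Arrival processes, platoon sizes and profiles are independent, and together they form the \emph{input}. For streams of rank one we set $T_i=\Delta$, and for all other streams we require $\Delta>0$. A stream of rank one with $\Delta=0$ is called a \emph{point stream}. This is the usual Poisson major stream.

\begin{assumption}[Limited gap reusability]\label{as}
For each stream $k$ there is a constant $a_k\geq0$ such that, almost surely and for all $i$,
\begin{enumerate}
\item[(A)] $T_i-\Delta\le a_k\le T_i$ for the vehicles of stream $k$;
\item[(B)] $T_i-\delta\le a_k$ for the vehicles of the streams in $H(k)$.
\end{enumerate}
\end{assumption}

The assumption is in force throughout. Part (A) is the condition of \cite{ABM}, except that we impose the lower bound on the critical gap at every attempt instead of only at the first. Part (B) is its counterpart between streams. If the parameters are constant within each stream, the assumption holds as soon as no stream has a smaller critical gap than a stream to which it gives way.

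We now specify the dynamics. A time $t$ is called \emph{$(S,a)$-free} if no vehicle of $S$ is blocking at $t$ and no platoon of $S$ arrives in $(t,t+a]$. A vehicle of stream $k$ makes its first attempt at the first $(H(k),a_k)$-free time at which it is at the head of its queue. Its $i$-th attempt, made at time $y$, succeeds if no platoon of $H(k)$ arrives in $(y,y+T_i]$. The vehicle then starts merging at $y$. Otherwise it makes its next attempt at the first $(H(k),a_k)$-free time at or after the earliest of these arrivals.

\begin{remark}\label{rem:attempt}
Gaps of length at most $a_k$ are useless to every driver of stream $k$, and they do not count as attempts. For a \emph{consistent} driver, with $T_i=T$ for all $i$, this makes no difference: he starts merging at the first $(H(k),T)$-free time after reaching the head of the queue. It makes no difference in distribution for a driver who resamples from a fixed law either. For impatient drivers with $a_k>0$, our convention differs from that of \cite{ABM}, where every gap counts.
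\end{remark}

The \emph{delay} of a vehicle is the time from its arrival until it starts merging. A stream is \emph{stable} if the delays of the first vehicles of its successive platoons form a tight sequence. Its \emph{capacity} is the supremum of the flows for which it is stable, with the other streams held fixed. We define the potential capacity $c_k$ by
\begin{equation}\label{eq:c}
\frac1{c_k}=e^{q_ka_k}\,\E\Bigg[\frac{1-e^{-q_k\Delta}}{q_k}\sum_{i\geq1}\prod_{m<i}\big(1-e^{-q_k(T_m-a_k)}\big)\Bigg],
\end{equation}
where the profile is that of stream $k$. For rank one, $1/c_k=\E[\Delta]$. With constant parameters, \eqref{eq:c} is the familiar expression $c_k=q_ke^{-q_kT}/(1-e^{-q_k\Delta})$.

\section{Queue length and delay analysis}\label{sec:queue}

For a closed set $S$, let $u_S(t)$ be the probability that no vehicle of $S$ is blocking at time $t$ \emph{when all arrivals after $t$ are deleted from the input}. Define, for $s>0$,
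\[
\hat u_S(s)=\int_0^\infty e^{-st}u_S(t)\dd t,\qquad \kappa_S=\lim_{s\downarrow0}s\,\hat u_S(s).
\]
Lemma \ref{lem:blocks} shows that the limit exists. Note that $\hat u_\emptyset(s)=1/s$. The aim of this section is to express the performance of stream $k$ in terms of $\hat u_{H(k)}$.

\subsection{Preliminaries}

Drivers look into the future, and so do the drivers for whom they are waiting. The first lemma shows that these look-aheads do not add up.

\begin{lemma}\label{lem:local}
Suppose that two realizations of the input of $H[k]$ agree up to time $x$. If in one of them a vehicle of stream $k$ succeeds at its $i$-th attempt, at a time $y$ with $y+T_i\le x$, then it does so in the other as well.
\end{lemma}

\begin{proof}
We use induction on the rank and, within a stream, on the order of arrival. Let $t\le x-a_k$. If a vehicle of $H(k)$ has stopped blocking by time $t$ in either realization, then by (B) its accepted critical gap ends by time $t+a_k\le x$. It therefore behaves identically in both. Hence the two realizations have the same $(H(k),a_k)$-free times up to $x-a_k$, and $x-a_k\geq y$ by (A).

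The predecessor of our vehicle, if there is one, has left by time $y$. By (A), its accepted critical gap ends by time $y+a_k\le x$. So our vehicle reaches the head of the queue at the same time in both realizations. Each of its failed attempts is caused by an arrival at or before $y$, and its last attempt depends only on the arrivals in $(y,y+T_i]$. All these are common to both realizations.
\end{proof}

We call $a\ge0$ \emph{admissible} for a closed set $S$ if $T_i-\delta\le a$ almost surely, for all $i$ and all vehicles of $S$. By Lemma \ref{lem:local}, the input of $S$ up to time $t+a$ then determines which vehicles of $S$ are blocking at $t$. If no platoon arrives in $(t,t+a]$, this part of the input is not changed by deleting the arrivals after $t$. Therefore
\begin{equation}\label{eq:free}
\P(t\text{ is $(S,a)$-free})=e^{-\lambda_Sa}u_S(t),\qquad t\geq0.
\end{equation}
Let $\mathcal F_t$ be generated by the input of $S$ up to time $t+a$, possibly together with information that is independent of the input of $S$. A \emph{free stopping time} is a stopping time of this filtration that is $(S,a)$-free whenever it is finite. Random times may be infinite, and we put $e^{-\infty}=0$.

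\begin{lemma}\label{lem:blocks}
Let $a$ be admissible for the closed set $S$, and let $\tau$ be a free stopping time. On $\{\tau<\infty\}$, the time after $\tau$ consists of free periods alternating with blocks, all independent of each other and of $\mathcal F_\tau$. The free periods are exponential with rate $\lambda_S$. The blocks are copies of a random variable $L\in[a,\infty]$ whose law does not depend on $\tau$. With $\Psi(s)=s+\lambda_S(1-\E[e^{-sL}])$, we have
\begin{equation}\label{eq:psi}
\E\Big[\int_0^\infty e^{-st}1_{\{\tau+t\text{ free}\}}\dd t\,\Big|\,\mathcal F_\tau\Big]=\frac1{\Psi(s)}
=\frac{1-e^{-(s+\lambda_S)a}}{s+\lambda_S}+e^{-(s+\lambda_S)a}\,\hat u_S(s).
\end{equation}
In particular, $e^{-\lambda_Sa}\kappa_S=\lim_{s\downarrow0}s/\Psi(s)=1/(1+\lambda_S\E[L])$.
\end{lemma}

\begin{proof}
If $S=\emptyset$, every time is free and $\Psi(s)=s$. So let $S\neq\emptyset$. No vehicle of $S$ is blocking at $\tau$, and $\Delta-\delta\le a$ for each of them. Since nothing arrives in $(\tau,\tau+a]$, all queues of $S$ are empty at $\tau+a$. By the strong Markov property of the Poisson input, the system starts afresh at $\tau+a$, independently of $\mathcal F_\tau$.

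Let $A$ be the next arrival time. Then $[\tau,A-a)$ is a free period, and its length is exponential. The block runs from $A-a$ to the first free time at or after $A$. Its length depends only on the input from $A$ onwards, as seen from $A$, and its end is again a free stopping time. Repeating the argument gives the alternating structure. The expectation in \eqref{eq:psi} is thus
\[
\frac1{s+\lambda_S}\sum_{n\geq0}\Big(\frac{\lambda_S\E[e^{-sL}]}{s+\lambda_S}\Big)^n=\frac1{\Psi(s)}.
\]
On the other hand, $\tau+t$ is free with probability $e^{-\lambda_St}$ if $t\le a$. By \eqref{eq:free}, it is free with probability $e^{-\lambda_Sa}u_S(t-a)$ if $t>a$. This gives the last expression in \eqref{eq:psi}. The final claim follows by multiplying by $s$ and letting $s\downarrow0$.
\end{proof}

\subsection{A queueing model with independent service times}

We fix a stream $k$ and drop the subscript $k$. We write $H=H(k)$, and `free' now means $(H,a)$-free. By (B), the constant $a=a_k$ is admissible for $H$, and we let $L$ and $\Psi$ be as in Lemma \ref{lem:blocks}.

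Let $U$ be the time from the first attempt of a vehicle until it starts merging. We define its \emph{service time} $G$ as the time from its first attempt until the first free time at or after its departure. This differs from the service time of \cite{ABM}. Our service begins and ends at free times, which makes successive service times independent. Put
\[
I_x(s)=\int_0^xe^{-(s+q)y}\dd y,\qquad
N_i(s)=\prod_{m<i}\Big(1-\frac{\Psi(s)}{s+q}\Big)\big(1-e^{-(s+q)(T_m-a)}\big),\qquad N(s)=\sum_{i\geq1}N_i(s).
\]
A tilde denotes a Laplace--Stieltjes transform (LST).

\begin{lemma}\label{lem:service}
Let a vehicle make its first attempt at a finite free stopping time $\tau$, with a profile that is independent of $\mathcal F_\tau$. Then $(U,\Delta,G)$ is independent of $\mathcal F_\tau$, and
\begin{align}
\E[e^{-sU}\mid\text{profile}]&=\sum_{i\geq1}N_i(s)e^{-q(T_i-a)},\label{eq:U}\\
\tilde G(s)&=1-\Psi(s)\,\E[N(s)I_\Delta(s)].\label{eq:G}
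\end{align}
Moreover, $\E[G]=1/(c\,\kappa_H)$, which is infinite if $\kappa_H=0$.
\end{lemma}

\begin{proof}
Independence follows from Lemma \ref{lem:blocks}. Take $\tau$ as the time origin and condition on the profile. Suppose that attempt $i$ is made at time $y_i$, and let $\xi$ be the remaining length of the free period, which is exponential with rate $q$. The attempt fails if and only if $\xi\le T_i-a$. In that case the next attempt follows after a time $\xi+L$. Since $q\E[e^{-sL}]=s+q-\Psi(s)$, we find
\[
\E\big[e^{-sy_i}1_{\{\text{attempt $i$ is made}\}}\,\big|\,\text{profile}\big]=N_i(s).
\]
This proves \eqref{eq:U}.

We claim that the free times from $y_i$ until the next attempt, or until the end of the service, form the interval $[y_i,y_i+\min\{\xi,\Delta\})$. There are three cases.
\begin{itemize}
\item If the attempt fails, then $\xi\le T_i-a\le\Delta$ by (A).
\item If it succeeds and $\xi>\Delta$, then the service ends at $y_i+\Delta$.
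\item If it succeeds and $\xi\le\Delta$, then the block starting at $y_i+\xi$ lasts at least until $y_i+\xi+a>y_i+T_i\geq y_i+\Delta$. The service ends when this block ends.
\end{itemize}
The claim holds in each case, so $\E\int_0^Ge^{-st}1_{\{t\text{ free}\}}\dd t=\E[N(s)I_\Delta(s)]$. The service ends at a free stopping time. Applying \eqref{eq:psi} at its beginning and at its end gives
\[
\frac1{\Psi(s)}=\E[N(s)I_\Delta(s)]+\frac{\tilde G(s)}{\Psi(s)},
\]
which is \eqref{eq:G}.

Finally, $\E[G]=\lim_{s\downarrow0}(1-\tilde G(s))/s$. If $\kappa_H>0$, then $\Psi(s)/s\to e^{qa}/\kappa_H$. As the profiles are bounded, so is $N(s)$, and $\E[N(s)I_\Delta(s)]\to e^{-qa}/c$ by \eqref{eq:c}. If $\kappa_H=0$, then $\Psi(s)/s\to\infty$, while $N(s)\geq1$ and $\Delta>0$. Hence $\E[G]=\infty$.
\end{proof}

Let $t+V(t)$ be the first free time at or after $t$ by which all vehicles of stream $k$ that arrived up to $t$ have left. Define
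\[
\rho=v\,\E[G]=\frac{v}{c\,\kappa_H},\qquad \phi(\alpha)=\alpha-\lambda\big(1-B(\tilde G(\alpha))\big).
\]
The function $\phi$ is convex on $(0,\infty)$, with $\phi(0+)\le0$ and $\phi(\alpha)\geq\alpha-\lambda$. For each $s>0$ there is therefore a unique $\theta(s)>0$ with $\phi(\theta(s))=s$.

\begin{lemma}\label{lem:idle}
The process $V$ is the workload of an M$^X$/G/1 queue with service times $G$, to which independent copies of $L$ are added at rate $q$ while it is idle. Furthermore,
\begin{equation}\label{eq:idle}
\int_0^\infty e^{-st}\,\P(V(t)=0)\dd t=e^{-qa}\,\hat u_H(\theta(s)),\qquad
\lim_{s\downarrow0}s\,\hat u_H(\theta(s))=(1-\rho)^+\kappa_H .
\end{equation}
\end{lemma}

\begin{proof}
Write $R(t)=t+V(t)$. The first vehicle of a platoon arriving at $t$ makes its first attempt at $R(t-)$. Each further vehicle does so when the preceding service ends. Thus $R$ jumps by the sum of the service times of the platoon. Between arrivals, $R$ is constant while $V>0$. If $V=0$, it stays there until a platoon arrives or a block starts, and in the latter case it jumps by the length of the block.

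Condition on the arrival times and platoon sizes of stream $k$. Each of the services and idle periods just described then begins at a free stopping time. By Lemmas \ref{lem:blocks} and \ref{lem:service}, each service time, and each remaining free period with the block that follows it, is independent of what precedes it. This proves the first claim.

For $\alpha>0$, the forward equation of this Markov process reads
\[
\frac{\rm d}{{\rm d}t}\E[e^{-\alpha V(t)}]=\phi(\alpha)\,\E[e^{-\alpha V(t)}]-\Psi(\alpha)\,\P(V(t)=0)
\]
for almost all $t$. Since $V(0)$ is the first nonnegative free time, \eqref{eq:free} and \eqref{eq:psi} give $\E[e^{-\alpha V(0)}]/\Psi(\alpha)=e^{-qa}\hat u_H(\alpha)$. Taking Laplace transforms, we obtain
\begin{equation}\label{eq:takacs}
(s-\phi(\alpha))\int_0^\infty e^{-st}\,\E[e^{-\alpha V(t)}]\dd t=\Psi(\alpha)\Big(e^{-qa}\hat u_H(\alpha)-\int_0^\infty e^{-st}\,\P(V(t)=0)\dd t\Big).
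\end{equation}
The choice $\alpha=\theta(s)$ yields the first identity in \eqref{eq:idle}.

For the second, write $s\,\hat u_H(\theta)=(s/\theta)\,\theta\hat u_H(\theta)$ and note that $\theta\hat u_H(\theta)\le1$. If $\rho<1$, then $\theta(s)\downarrow0$ and $s/\theta(s)\to\phi'(0+)=1-\rho$. Now let $\rho\geq1$. If $\theta(s)$ decreases to a positive limit, then $s/\theta(s)\to0$. If it decreases to zero, then the positive ratio $s/\theta(s)$ tends to $1-\rho\le0$, so the limit is again zero.
\end{proof}

\begin{theorem}\label{thm:delay}
Stream $k$ is stable if and only if $v_k<C_k$, where
\begin{equation}\label{eq:Ck}
C_k=c_k\,\kappa_{H(k)}.
\end{equation}
In that case, put $\tilde V(s)=(1-\rho)\kappa_He^{-qa}\,\Psi(s)/\phi(s)$. The long-run distribution of the delay $W$ of a vehicle has LST
\begin{equation}\label{eq:W}
\tilde W(s)=\tilde V(s)\,\frac{1-B(\tilde G(s))}{\E[B]\,(1-\tilde G(s))}\,\E[e^{-sU}].
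\end{equation}
The number $X$ of vehicles that it leaves behind in its queue has PGF
\begin{equation}\label{eq:X}
X(z)=\tilde V(s)\,\frac{B(z)-B(\tilde G(s))}{\E[B]\,(z-\tilde G(s))}\,\E[e^{-s(U+\Delta)}],\qquad s=\lambda(1-B(z)).
\end{equation}
Here $\Psi$, the law of $(U,\Delta)$ and $\tilde G$ are expressed in $\hat u_H$ by \eqref{eq:psi}--\eqref{eq:G}, and ratios are extended by continuity.
\end{theorem}

\begin{proof}
The condition $v_k<C_k$ is the same as $\rho<1$. The process $V$ dominates the workload of the same queue without the added blocks. If $\rho\geq1$, the workload seen by the $n$-th platoon in that queue tends to infinity in probability, so the stream is unstable.

If $\rho<1$, then $\kappa_H>0$, and hence $\E[L]<\infty$. Busy periods started by a platoon or by a block then have finite mean. So $V$ is a positive recurrent regenerative process with exponential idle periods. It converges in distribution, and by PASTA the values seen by successive platoons converge to the same limit. The stream is therefore stable. Multiplying \eqref{eq:takacs} by $s$, letting $s\downarrow0$ and using \eqref{eq:idle} shows that the limit has LST $\tilde V$.

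The delay of a vehicle is the sum of three independent terms: the value of $V$ seen by its platoon, the service times of the vehicles ahead of it in that platoon, and its own time $U$. The numbers of vehicles ahead of it and behind it in its platoon have joint PGF $(B(x)-B(z))/(\E[B](x-z))$. This gives \eqref{eq:W}. The vehicle leaves behind the rest of its platoon and all arrivals during its stay $W+\Delta$. That stay does not depend on later arrivals in stream $k$, which gives \eqref{eq:X}.
\end{proof}

\section{Capacity}\label{sec:capacity}

It remains to compute $\hat u_{H(k)}$, which we do by adding one stream at a time. With the notation of the previous section for stream $k$, define
\begin{equation}\label{eq:Gamma}
\Gamma_k(s)=\frac{1-\Psi(s)\,\E[N(s)I_\delta(s)]}{1-\Psi(s)\,\E[N(s)I_\Delta(s)]},\qquad
p_k=\Big(1-\frac{v_k}{C_k}\Big)^+\,\Gamma_k(\lambda_k),
\end{equation}
where $p_k=0$ if $C_k=0$. The denominator of $\Gamma_k$ is $\tilde G(s)>0$. Hence $\Gamma_k(s)\geq1$, with equality if and only if $\delta=\Delta$ almost surely in stream $k$. A point stream has $p_k=1$. The following theorem is our main result.

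\begin{theorem}\label{thm:main}
For every stream $k$ and all $s>0$,
\begin{equation}\label{eq:rec}
\hat u_{H[k]}(s)=\hat u_{H(k)}(s+\lambda_k)+\Gamma_k(s+\lambda_k)\Big(\hat u_{H(k)}(\theta_k(s))-\hat u_{H(k)}(s+\lambda_k)\Big),
\end{equation}
and $\kappa_{H[k]}=p_k\,\kappa_{H(k)}$.

Suppose that $H(k)$ is tree-like. Then $\hat u_{H(k)}$ is determined in finitely many steps by \eqref{eq:rec} and the rule $u_{S\cup S'}=u_Su_{S'}$ for disjoint closed sets. The capacity of stream $k$ is
\begin{equation}\label{eq:product}
C_k=c_k\prod_{j\in H(k)}\Big(1-\frac{v_j}{C_j}\Big)^+\,\Gamma_j(\lambda_j).
\end{equation}
In particular, if $H(k)$ is tree-like and $\delta=\Delta$ in all its streams, then \eqref{eq:harders} is exact.
\end{theorem}

\begin{proof}
We again drop the subscript $k$. Let $b$ be an upper bound for all critical gaps of all streams. Then $b\geq a$, and $b$ is admissible for both $H$ and $H[k]$. Let $\varepsilon$ stand for either $\delta$ or $\Delta$. Define $Q_\varepsilon(t)$ as the probability that
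\begin{itemize}
\item the time $t$ is $(H,b)$-free, and
\item every vehicle of stream $k$ that arrived up to $t$ started merging by time $t-\varepsilon$, with $\varepsilon$ taken from its own profile.
\end{itemize}

For $\varepsilon=\delta$, the second condition says that no vehicle of stream $k$ is blocking at $t$. The event does not depend on the arrivals in stream $k$ after $t$. So $e^{-\lambda b}Q_\delta(t)$ is the probability that $t$ is $(H[k],b)$-free.

For $\varepsilon=\Delta$, the event says that $V(t)=0$ and that no platoon of $H$ arrives in $(t+a,t+b]$. By (A) and Lemma \ref{lem:local}, the event $\{V(t)=0\}$ is determined by the input up to $t+a$. So $Q_\Delta(t)=e^{-q(b-a)}\P(V(t)=0)$. By \eqref{eq:free} and \eqref{eq:idle}, the Laplace transforms are
\begin{equation}\label{eq:Q1}
\hat Q_\delta(s)=e^{-qb}\,\hat u_{H[k]}(s),\qquad \hat Q_\Delta(s)=e^{-qb}\,\hat u_H(\theta(s)).
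\end{equation}

We compute these transforms a second time, by singling out the last vehicle of stream $k$ to arrive up to $t$. The case in which there is no such vehicle contributes $e^{-\lambda t}e^{-qb}u_H(t)$ to $Q_\varepsilon(t)$. Otherwise the second condition need only be checked for the last vehicle, because all its predecessors have left when it starts merging.

Let $A_n$ be the arrival time of the $n$-th vehicle, and let $\sigma_n$ be the time of its first attempt. On $\{A_{n+1}>\sigma_n\}$, the time $A_{n+1}-\sigma_n$ is exponential with rate $\lambda$. It is independent of $\sigma_n$, the profiles and the input of $H$. Applying Lemma \ref{lem:blocks} at $\sigma_n$ and summing over $n$, we get
\begin{equation}\label{eq:Q2}
\hat Q_\varepsilon(s)=e^{-qb}\,\hat u_H(s+\lambda)+r(s)\,K_\varepsilon(s+\lambda),
\end{equation}
where
\[
r(s)=\sum_{n\geq1}\E\big[e^{-s\sigma_n}1_{\{A_{n+1}>\sigma_n\}}\big],\qquad
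K_\varepsilon(\alpha)=\E\int_{U+\varepsilon}^\infty e^{-\alpha t}1_{\{t\text{ is $(H,b)$-free}\}}\dd t .
\]
In $K_\varepsilon$, time is measured from the first attempt of a vehicle as in Lemma \ref{lem:service}. The factor $r(s)$ is the same for both choices of $\varepsilon$. Lemma \ref{lem:K} below shows that $K_\Delta>0$, so that $r(s)$ is finite, and that $K_\delta=\Gamma K_\Delta$. Eliminating $r(s)$ from \eqref{eq:Q1} and \eqref{eq:Q2} gives \eqref{eq:rec}. Multiplying \eqref{eq:rec} by $s$, letting $s\downarrow0$ and using \eqref{eq:idle} gives $\kappa_{H[k]}=p_k\kappa_H$.

Disjoint closed sets $S$ and $S'$ evolve independently, so $u_{S\cup S'}=u_Su_{S'}$. We also need $\kappa_{S\cup S'}=\kappa_S\kappa_{S'}$. If $\kappa_S$ or $\kappa_{S'}$ is zero, this follows from $u_{S\cup S'}\le\min\{u_S,u_{S'}\}$. Otherwise the blocks in Lemma \ref{lem:blocks} have finite mean. The alternating renewal theorem and \eqref{eq:free} then give $u_S(t)\to\kappa_S$ and $u_{S'}(t)\to\kappa_{S'}$, and the identity follows.

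Now let $S$ be tree-like and nonempty, and let $j_1,\dots,j_n$ be the streams of $S$ to which no stream of $S$ gives way. They are pairwise parallel. Hence $S$ is the disjoint union of the closed sets $H[j_1],\dots,H[j_n]$, and each $H(j_i)$ is a smaller tree-like set. By induction on $|S|$, the two rules determine $\hat u_S$, and $\kappa_S=\prod_{j\in S}p_j$. Together with \eqref{eq:Ck}, this proves \eqref{eq:product}.
\end{proof}

\begin{lemma}\label{lem:K}
For $\alpha>0$,
\[
K_\Delta(\alpha)=e^{-q(b-a)}\frac{\tilde G(\alpha)}{\Psi(\alpha)},\qquad
K_\delta(\alpha)-K_\Delta(\alpha)=e^{-q(b-a)}\,\E\big[N(\alpha)\big(I_\Delta(\alpha)-I_\delta(\alpha)\big)\big].
\]
Consequently $K_\delta(\alpha)=\Gamma(\alpha)K_\Delta(\alpha)$.
\end{lemma}

\begin{proof}
Every $(H,b)$-free time is $(H,a)$-free, so there are none in $[U+\Delta,G)$. Given the past at the free stopping time $G$, the probability that $G+t$ is $(H,b)$-free equals $e^{-q(b-a)}$ times the probability that it is $(H,a)$-free. The first identity now follows from \eqref{eq:psi}.

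For the second, condition on the profile, let attempt $i$ be made at time $y$, and take $x\in[\delta,\Delta)$. We have $x\le T_i\le b$. Therefore the attempt succeeds and $y+x$ is $(H,b)$-free if and only if no platoon of $H$ arrives in $(y,y+x+b]$. As $y$ is a free stopping time, this has conditional probability $e^{-q(x+b-a)}$. Attempt $i$ thus contributes
\[
N_i(\alpha)\int_\delta^\Delta e^{-\alpha x}e^{-q(x+b-a)}\dd x .
\]
Summing over $i$ and taking expectations proves the second identity. The last claim follows from \eqref{eq:G} and \eqref{eq:Gamma}.
\end{proof}

\begin{remark}
The proof explains why the queues need not be independent. By \eqref{eq:free} and \eqref{eq:Q1}, the factor $p_k=\kappa_{H[k]}/\kappa_{H(k)}$ is a \emph{conditional} probability. It is the long-run probability that stream $k$ is not blocking, given that its superior streams are not blocking and offer a long gap. Along a chain of priorities, \eqref{eq:product} is the chain rule for these conditional probabilities.
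\end{remark}

When $\delta=\Delta$, the recursion \eqref{eq:rec} reduces to $\hat u_{H[k]}=\hat u_{H(k)}\circ\theta_k$. For linear hierarchies this leads to elementary formulas.

\begin{corollary}\label{cor:chain}
Let $H(k)=\{1,\dots,k-1\}$ for $k=1,\dots,n$, and let $\delta=\Delta$ in all streams.
\begin{enumerate}
\item[(a)] With $\kappa_k=(1-\sum_{j\le k}v_j/c_j)^+$, we have $C_k=c_k\kappa_{k-1}$. All streams are stable if and only if
\[
\sum_{j=1}^n\frac{v_j}{c_j}<1 .
\]
\item[(b)] Assume in addition that all streams are stable, that vehicles arrive singly, that stream $1$ is a point stream, and that stream $k\geq2$ has constant parameters $T^{(k)}$ and $\Delta^{(k)}$. Put $e_k=(e^{q_kT^{(k)}}-1)/q_k$ and $m_1=0$. The mean delays $w_k$, $k\geq2$, are given by
\begin{align}
w_k&=\frac1{\kappa_k}\Big(e_k-\kappa_{k-1}T^{(k)}+m_{k-1}+\lambda_ke^{q_kT^{(k)}}\int_0^{\Delta^{(k)}}xe^{-q_kx}\dd x\Big),\label{eq:w}\\
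m_k&=\kappa_{k-1}\big(w_k+T^{(k)}\big)-e_k .\label{eq:m}
\end{align}
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorems \ref{thm:delay} and \ref{thm:main}, $\kappa_{H[k]}=(\kappa_{H(k)}-v_k/c_k)^+$. This gives $\kappa_{H[k]}=\kappa_k$ and proves (a).

For (b), write $\hat u_k=\hat u_{H[k]}$. We show by induction that also $\hat u_k(s)=\kappa_k/s+m_k+o(1)$ as $s\downarrow0$. This holds for $k=1$, where $\hat u_1(s)=1/s$. Let $k\geq2$. By Remark \ref{rem:attempt} we may take $a_k=T$, so that $N=1$ and $U=0$. With $h(s)=1/\Psi(s)=I_T(s)+e^{-(s+q)T}\hat u_{k-1}(s)$, formula \eqref{eq:W} becomes
\begin{equation}\label{eq:Wconst}
\tilde W(s)=\frac{\kappa_ke^{-qT}}{h(s)\phi(s)}=\frac{\kappa_ke^{-qT}}{s\,h(s)-\lambda I_\Delta(s)} .
\end{equation}
Expanding the last denominator to first order in $s$ gives \eqref{eq:w}. The first equality in \eqref{eq:Wconst}, evaluated at $\theta=\theta_k(s)$, gives $\kappa_k/s=e^{qT}h(\theta)\tilde W(\theta)$. Hence
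\[
\hat u_k(s)-\frac{\kappa_k}s=\hat u_{k-1}(\theta)\big(1-e^{-\theta T}\tilde W(\theta)\big)-e^{qT}I_T(\theta)\tilde W(\theta).
\]
As $s\downarrow0$, the right-hand side tends to the value in \eqref{eq:m}.
\end{proof}

For $k=2$, \eqref{eq:w} is Tanner's formula for a Poisson major stream \cite{Tanner}. Part (a) has the additive form postulated in the conflict technique \cite{BW}, with $1/c_j$ as the time taken up by a vehicle of stream $j$.

\begin{remark}\label{rem:mm1}
The mean time spent at the intersection is commonly estimated by the M/M/1 expression $1/(C_k-v_k)$. In the setting of Corollary \ref{cor:chain}(b) we have $C_k-v_k=c_k\kappa_k$ and $e_k\geq T^{(k)}$, so
\[
w_k\,(C_k-v_k)\geq c_k\,m_{k-1}.
\]
Take $k=n\geq3$ and let $v_{k-1}\uparrow C_{k-1}$, keeping $v_k<C_k$. Then $w_{k-1}\to\infty$ by \eqref{eq:w}, and $m_{k-1}\to\infty$ by \eqref{eq:m}, while $c_k$ has a positive limit. The estimate is thus too small by an arbitrarily large factor, even when the exact capacity is used in it.
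\end{remark}

If two parallel streams give way to the same major stream, the hierarchy is not tree-like. For consistent drivers the product then errs on the safe side.

\begin{theorem}\label{thm:bound}
Suppose that all drivers in $H(k)\neq\emptyset$ are consistent. Suppose also that $H(i)\cap H(j)$ contains only point streams whenever $i,j\in H(k)$ are parallel. Then
\[
c_k\prod_{j\in H(k)}p_j\;\le\;C_k\;\le\;c_k\min_{j\in H(k)}\kappa_{H[j]} .
\]
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq:Ck} and $u_{H(k)}\le u_{H[j]}$. For the lower bound we use the Harris--FKG inequality \cite[Theorem 20.4]{LP}: two bounded measurable functions of a Poisson process that are both nonincreasing under the addition of points have nonnegative covariance.

Fix $t$. The input of $H(k)$ on $(0,t]$ is a Poisson process whose points are platoons, marked with their stream, size and profiles. Adding a platoon does not make any vehicle start merging earlier. This follows from Remark \ref{rem:attempt}, by induction on the rank and the order of arrival. Indeed, a vehicle of stream $j$ reaches the head of its queue no earlier than before, and the set of $(H(j),T)$-free times can only shrink. So for closed $S\subset H(k)$, the event that defines $u_S(t)$ is decreasing. The inequality gives $u_{S\cup S'}\geq u_Su_{S'}$ for all closed $S,S'\subset H(k)$. As in the proof of Theorem \ref{thm:main}, it follows that $\kappa_{S\cup S'}\geq\kappa_S\kappa_{S'}$.

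Write a nonempty closed set $S\subset H(k)$ as $H[j_1]\cup\dots\cup H[j_n]$, with $j_1,\dots,j_n$ pairwise parallel. These sets overlap only in point streams, whose factors equal one. By induction on $|S|$,
\[
\kappa_S\geq\prod_{i=1}^np_{j_i}\kappa_{H(j_i)}\geq\prod_{j\in S}p_j .
\]
Taking $S=H(k)$ completes the proof.
\end{proof}

\begin{remark}
The lower bound can be strict, so the tree condition cannot be omitted from \eqref{eq:product}. Let streams $2$ and $3$ be stable, with single arrivals, the same rate $\lambda$ and the same constant parameters. Let both give way only to the point stream $1$. Then $p_2=p_3=:p>0$. Delete the arrivals after $t$, and let $f_t$ be the conditional probability, given stream $1$, that stream $2$ is not blocking at $t$. We have $u_{\{1,2\}}(t)=\E[f_t]$ and $u_{\{1,2,3\}}(t)=\E[f_t^2]$.

Consider the event that stream $1$ has an arrival in $(y,y+T]$ for every $y\in[t-T-x,t-T]$. Its probability $\eta>0$ does not depend on $t\geq T+x$. On this event at most $1+T/\Delta$ vehicles of stream $2$ start merging in $[t-T-x,t]$. So $f_t\le\P(\mathrm{Poisson}(\lambda x)\le1+T/\Delta)\le p/2$ on this event, if $x$ is large. Therefore $\E[(f_t-p)^2]\geq\eta p^2/4$. Multiplying by $se^{-st}$, integrating and letting $s\downarrow0$ gives $\kappa_{\{1,2,3\}}-p^2\geq\eta p^2/4>0$.
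\end{remark}

\section{Numerical results}\label{sec:num}

\subsection{Example 1: standard intersections}

We number the movements as in \cite{HCM}, and count the right turns from the major road as part of the through streams $2$ and $5$. A four-leg intersection then has
\begin{gather*}
H(1)=H(12)=\{5\},\qquad H(4)=H(9)=\{2\},\qquad H(8)=H(11)=\{1,2,4,5\},\\
H(7)=\{1,2,4,5,11,12\},\qquad H(10)=\{1,2,4,5,8,9\}.
\end{gather*}
Typical critical gaps are $4.1$ seconds for streams $1$ and $4$, $6.2$ for streams $9$ and $12$, $6.5$ for streams $8$ and $11$, and $7.1$ for streams $7$ and $10$. If $2$ and $5$ are point streams, these values satisfy Assumption \ref{as} for any clearing times.

All sets except $H(7)$ and $H(10)$ are tree-like, so eight of the ten streams are solved exactly. The same holds for every stream of a T-junction, which consists of streams $2,4,5,7,9$. The set $H(7)$ fails to be tree-like only because of the opposing right turn $12$. If that turn is absent or does not conflict with stream $7$, then $C_7=c_7p_1p_4p_{11}$. Otherwise Theorem \ref{thm:bound} gives
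\[
c_7\,p_1p_4p_{11}p_{12}\le C_7\le c_7\,p_1p_4p_{11},
\]
in which every factor is determined by Theorem \ref{thm:main}. Stream $10$ is symmetric.

\subsection{Example 2: four ranks}

Consider a linear hierarchy with single arrivals and constant parameters, in which stream $1$ is a point stream of $360$ vehicles per hour. Table \ref{tab} lists the other parameters, together with the values given by Theorem \ref{thm:main} and Corollary \ref{cor:chain}.

\begin{table}[ht]
\[
\begin{array}{|c|ccc|c|ccc|c|}
\hline
 & & & & & \multicolumn{3}{c|}{\delta=\Delta} & \delta=0\\
k & T & \Delta & v_k & c_k & C_k & w_k+\Delta & 1/(C_k-v_k) & C_k\\
\hline
2 & 4.1 & 2.2 & 180 & 1210 & 1210 & 3.5 & 3.5 & 1210\\
3 & 6.5 & 4.0 & 144 & 451 & 384 & 16.0 & 15.0 & 444\\
4 & 7.1 & 3.5 & 72 & 365 & 194 & 52.2 & 29.4 & 327\\
\hline
\end{array}
\]
\caption{Flows and capacities (veh/h) and times (seconds) in Example 2.}\label{tab}
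\end{table}

The M/M/1 estimate is accurate for rank two. For rank four it gives $29$ seconds instead of $52$, although no stream carries more than $40\%$ of its capacity.

For rank four, the manual \cite{HCM} replaces the product $p=p_2p_3$ by $0.65p-p/(p+3)+0.6\sqrt p$, and Wu \cite{Wu98} replaces it by $(1/p_2+1/p_3-1)^{-1}$. Both expressions exceed $p$ whenever $0<p_2,p_3<1$. If $\delta=\Delta$, both therefore overestimate the capacity of our model. Here they give $231$ and $206$ vehicles per hour, against the exact value $194$. With $\delta=0$ the exact value is $327$, and both are too low. So in this model an upward adjustment can be justified, but its cause is early clearing and its size depends on the clearing times.

\section{Discussion and concluding remarks}\label{sec:disc}

Under limited gap reusability, any closed group of streams looks to a stream below it like an alternating sequence of exponential free periods and independent blocks. Theorem \ref{thm:main} describes how the blocks change when a stream is added. For tree-like hierarchies this determines all capacities and delay distributions, and it shows that the impedance formula is exact when the clearing time equals the merging time.

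We have not found exact values for hierarchies that are not tree-like. Theorem \ref{thm:delay} and the recursion \eqref{eq:rec} remain valid there, but the joint behavior of parallel queues with a common superior stream is not determined by them. We do not know whether the lower bound of Theorem \ref{thm:bound} holds for consistent drivers under every transitive priority rule. Our analysis also leaves out shared lanes, non-transitive priorities, and impatience that grows with every passing vehicle.

\end{document}
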